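# One rollout schedule for prompts of every difficulty: The exact anytime exponent of reward-weighted fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to refresh the rollout distribution in reward-weighted fine-tuning when one training run must serve problems of all difficulties. For $K$-arm softmax bandits whose optimal action has initial probability $x$, Wang et al. (2026) showed that on-policy REINFORCE needs $\Omega(x^{-(K-1)})$ gradient steps, while a staleness tuned to $x$ needs $O(x^{-1}\log(1/x))$. A schedule shared by many prompts cannot be tuned to each of them, and we determine what such a schedule can achieve. There are three main findings:

(1) Under every schedule and initial policy, $t$ steps shrink the optimal-action probability by a factor of at most $O(t^{H_{K-1}-1})$, where $H_n$ is the $n$-th harmonic number.

(2) For $K\ge4$, an explicit staircase schedule that depends only on $K$ needs at most $x^{-\gamma_K-o(1)}$ steps, where
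$$\gamma_K=\min_{\beta\ge1}\ \beta\prod_{n=2}^{K-1}\Big(1-\frac1{\beta n}\Big)^{-1}=e\log K+O(1).$$

(3) No schedule has a smaller worst-case exponent. On a population of prompts, this lower bound holds even for schedules that know the population and observe the training run.

## 1 Introduction

Reward-guided self-training alternates between sampling from a policy and fitting the policy to the reward-weighted samples. Its basic design choice is the *staleness* $S$, the number of gradient steps between two refreshes of the rollout distribution. Wang et al. (2026) call the resulting algorithm RE($S$) and show that staleness can help. When the optimal action starts with a small probability $x$, RE(1) stalls for $\Omega(x^{-(K-1)})$ steps, whereas a suitable $S=\Theta(1/x)$ succeeds in nearly $1/x$ steps.

This choice of $S$ depends on $x$. In post-training, $x$ is unknown and varies from prompt to prompt, and one refresh applies to all prompts at once. The obvious remedy is to start with a small $S$ and increase it. However, the stages that solve easy prompts also act on hard ones, where they make the optimal action even rarer.

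Can one schedule be nearly optimal for every $x$? If not, how much of the benefit of staleness survives, and how should the schedule grow?

**Contributions and outline.** Section 2 explains the mechanism informally. Section 3 states the following results, which are proved in the appendices.

1. Theorem 3.2 bounds how far any schedule can suppress the optimal action, from any initial policy. The exponent is only logarithmic in $K$.
2. Theorems 3.3 and 3.4 show that the best worst-case exponent of a schedule is exactly $\gamma_K$. Untuned staleness therefore lowers the exponent from at least $K-1$ to $e\log K+O(1)$, but cannot reach the tuned exponent $1$.
3. Corollary 3.6 turns this into a scaling law for a population of prompts. Being good at every training budget, rather than at one known budget, divides the worst-case scaling exponent by exactly $\gamma_K$.

Sections 4 and 5 cover related work and limitations.

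## 2 A high-level understanding of growing staleness

This section is heuristic, and the proofs do not rely on it.

Call $-\log\pi(a)$ the *depth* of action $a$. A stage of $S=e^\sigma$ steps reaches down to depth $\sigma$. Shallower actions are reweighted by their rewards, while deeper actions keep their logits. The updates also conserve the sum of the logits. So if one of $n$ reachable actions falls by $v$ relative to the others, the others rise by $v/n$, and an optimal action that is out of reach sinks by $v/n$.

Let there be $m=K-1$ suboptimal actions. Under on-policy training, the inferior ones fall together. When they reach depth $\sigma$, the optimal action has sunk by $(1-1/m)\sigma$. Under long stages, each action falls at a speed set by its reward gap. If the gaps are well separated, the actions fall one at a time, and the optimal action sinks by $(\frac1m+\dots+\frac12)\sigma$. Thus long stages that miss the optimal action can bury it much deeper than on-policy training does.

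Now suppose that $\sigma$ is repeatedly multiplied by $\beta$ and then held. Let $v_n$ be the distance by which the $n$-th best suboptimal action ends up below the mean of the better ones. It falls before they do, while their mean depth still has its previous value $\sum_{j=2}^{n-1}v_j/(\beta j)$. Hence
$$v_n=\sigma-\sum_{j=2}^{n-1}\frac{v_j}{\beta j},\qquad\text{that is,}\qquad v_2=\sigma,\quad v_{n+1}=\Big(1-\frac1{\beta n}\Big)v_n .$$
The optimal action is reached if $\log(1/x)<v_{m+1}$. If it is narrowly missed, the next attempt costs $e^{\beta\sigma}$ steps. Minimizing $\beta\sigma/v_{m+1}$ gives $\gamma_K$. The work below is to show that no reward vector is worse, and that no other schedule is better.

## 3 In-depth analysis of anytime schedules

**Problem setup.** There are $K=m+1\ge3$ actions, labelled $0,\dots,m$, with mean rewards
$$\mu(0)>\mu(1)\ge\dots\ge\mu(m)>0 .$$
The policy is $\pi_\theta=\operatorname{softmax}(\theta)$. Its mean reward is $J(\pi)=\langle\pi,\mu\rangle$ and its suboptimality gap is $D(\pi)=\mu(0)-J(\pi)$. The learning rate satisfies $0<\eta\mu(0)<4$.

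A *schedule* is any sequence $(S_b)_{b\ge0}$ of positive integers. Stage $b$ starts from logits $\theta_b$, fixes the rollout distribution $q_b=\pi_{\theta_b}$, and applies the exact-gradient update
$$\theta\leftarrow\theta+\eta\big(q_b\odot\mu-J(q_b)\pi_\theta\big)\tag{1}$$
$S_b$ times to obtain $\theta_{b+1}$. A constant schedule gives RE($S$). We normalize $\theta_0=\log q_0$ and write
$$t_b=\sum_{b'<b}S_{b'},\qquad T_\epsilon=\inf\{t_b:D(q_b)\le\epsilon\},\qquad 0<\epsilon<\tfrac12\big(\mu(0)-\mu(1)\big).$$
The sharp results concern the initial policies studied by Wang et al.:
$$q_0(0)=x,\qquad q_0(a)=(1-x)w(a)\quad(a\ge1),\tag{2}$$
where $w$ is a fixed positive probability vector and $x\to0$. Define
$$\kappa=\sum_{n=2}^m\frac1n,\qquad \Gamma(\beta)=\beta\prod_{n=2}^m\Big(1-\frac1{\beta n}\Big)^{-1},\qquad\gamma_K=\min_{\beta\ge1}\Gamma(\beta).$$

We use two results of Wang et al. (2026, Lemmas 3.2 and C.2). If a stage of $S$ steps takes $q$ to $q^+$, and $\hat q=q\odot\mu/J(q)$, then
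$$J(q^+)\ge J(q),\qquad \mathrm{KL}(\hat q\,\|\,q^+)\le\frac{\|\log\mu\|_2^2}{2\eta\mu(m)(1-\eta\mu(0)/4)\,S}.\tag{3}$$

### 3.1 A harmonic bound for every schedule

In this subsection, the constants $c,C>0$ depend only on $K,\mu,\eta$. Put $\lambda=\log\mu$ and $R=\lambda(0)-\lambda(m)$.

**Lemma 3.1 (One stage).** *Suppose that a stage of $S$ steps takes $q$ to $q^+$ and changes the logits by $d$.*

*(a) We have $d=(I-P)\lambda$ for a doubly stochastic matrix $P$ with $1-P_{aa}\le\min\{1,CSq(a)\}$. Consequently,*
$$\sum_{a\le n}d(a)\ge0\ \text{ for all }n,\qquad\sum_a d(a)=0,\qquad|d(a)|\le R\min\{1,CSq(a)\}.$$
*Every inner iterate satisfies $\pi(a)\le e^{2R}q(a)$.*

*(b) For every $a$,*
$$\Big|\log\frac{q^+(a)}{q(a)}-\log\frac{\mu(a)}{J(q)}\Big|\le\frac{C}{\sqrt{Sq(a)}}.$$

**Theorem 3.2.** *For every schedule, every full-support $q_0$, and every $b\ge1$,*
$$\max_{a\ge1}\theta_b(a)\le\kappa\log t_b+C\qquad\text{and}\qquad q_b(0)\ge c\,q_0(0)\,t_b^{-\kappa}.$$

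*Proof sketch.* Within $t$ steps, a set of $n$ suboptimal actions can gain substantial logit mass only from an action at most $\log t$ below their mean. Adding that action to the set lowers the mean by at most $(\log t)/(n+1)$. Summing over $n$ gives $\kappa$. See Appendix A.

### 3.2 Matching bounds for the anytime exponent

The *staircase schedule* with ratio $\beta>1$ runs in epochs $k=1,2,\dots$. With $\sigma_k=\beta^k$, epoch $k$ consists of $\lceil\sigma_k^2\rceil$ stages, each of length $\lceil e^{\sigma_k}\rceil$.

**Theorem 3.3 (Upper bound).** *Run the staircase schedule with $\beta>\max\{1,\kappa\}$. For every fixed $\mu,\eta,\epsilon$, the following hold as $x\to0$.*

*(a) Uniformly over all full-support initial policies with $q_0(0)\ge x$, we have $T_\epsilon\le x^{-\beta^2/(\beta-\kappa)-o(1)}$.*

*(b) For the initial policies (2) with any fixed $w$, we have $T_\epsilon\le x^{-\Gamma(\beta)-o(1)}$.*

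*Proof sketch.* An epoch succeeds if the optimal action starts within its reach, so (a) follows from Theorem 3.2. For (b), we rescale the logits and pass to a limiting path. This path obeys a triangular, contracting recursion from epoch to epoch. Its fixed point is no worse than the one in Section 2. See Appendix B.

**Theorem 3.4 (Lower bound).** *Fix $K\ge3$, $\eta>0$ and $0<\gamma<\gamma_K$, and let $w$ be uniform. There is a finite set $\mathcal M$ of reward vectors in $(0,1]^K$, each with $\eta\mu(0)\le1$, with the following property. For every schedule, there are $\mu\in\mathcal M$ and arbitrarily large $t$ such that, under (2),*
$$T_\epsilon>t\qquad\text{for all }x\le t^{-1/\gamma}.$$

*Proof sketch.* A general schedule can interleave stages of many lengths, so actions with different gaps may experience different sequences of jumps. Ramsey's theorem provides gaps for which they all experience the same sequence. A monotonicity property of (1) then lets us track the logits with an error that does not grow with the number of jumps. An exponent below $\gamma_K$ would give an arbitrarily long increasing solution of a convolution inequality that has no such solution. See Appendix C.

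Differentiation shows that the minimizer $\beta_K$ of $\Gamma$ solves $\sum_{n=2}^m1/(\beta n-1)=1$. For $K\ge4$, this gives $\beta_K>\max\{1,\kappa\}$, so the staircase attains $\gamma_K$. For $K=3$, it approaches $\gamma_3=2$ as $\beta\downarrow1$. Hence, for every $K\ge3$ and $\eta>0$,
$$\boxed{\ \inf_{(S_b)}\ \sup_{\mu,w,\epsilon}\ \limsup_{x\to0}\frac{\log T_\epsilon}{\log(1/x)}=\gamma_K.\ }$$
Since $\beta e^{\kappa/\beta}\le\Gamma(\beta)\le\beta e^{\kappa/\beta+1/\beta^2}$, we have $\gamma_K=e\kappa+O(1/\kappa)=e\log K+O(1)$.

| $K$ | 3 | 4 | 10 | 100 |
|---|---|---|---|---|
| On-policy lower bound $K-1$ | 2 | 3 | 9 | 99 |
| Optimal anytime exponent $\gamma_K$ | 2 | 2.84 | 5.38 | 11.57 |
| Optimal ratio $\beta_K$ | 1 | 1.27 | 2.14 | 4.34 |

For arbitrary initial policies and $K\ge4$, Theorem 3.3(a) with $\beta=2\kappa$ gives the exponent $4\kappa<4\log K$. By Theorem 3.4, this is within a factor $4/e$ of optimal.

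**Remark 3.5.** The usual growth rules do not attain $\gamma_K$ when $K\ge4$. A polynomial schedule $S_b=\lceil(b+1)^\nu\rceil$ has worst-case exponent at least $K-1$, as shown at the end of Appendix C. A geometric schedule $S_b=\lceil\rho^b\rceil$ with $\rho>1$ has no finite worst-case exponent. Indeed, Lemma 3.1(a) forces at least $(\log(1/x)-O(1))/(2R)$ stages, and $R$ can be arbitrarily small.

### 3.3 Scaling laws for a population of prompts

Consider a population of prompts, each a $K$-arm bandit with its own logits. All are updated in parallel by (1), with common refresh times. The pair $(\mu,w)$ takes finitely many values. Independently of it, $\Pr(x\le y)=y^\alpha$ for $0<y<1$, where $\alpha>0$. Fix an $\epsilon$ that is admissible for every $\mu$ in the population, and let $U(t)=\Pr(T_\epsilon>t)$ be the unsolved fraction.

**Corollary 3.6.** *Let $K\ge4$.*

*(a) For a known budget $t$, the constant staleness $S=\lfloor t/\log^2t\rfloor$ gives $U(t)\le t^{-\alpha+o(1)}$.*

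*(b) The staircase with ratio $\beta_K$ gives $U(t)\le t^{-\alpha/\gamma_K+o(1)}$ along a single run.*

*(c) For each $0<\gamma<\gamma_K$, there is a population on which every schedule has $U(t)\ge c\,t^{-\alpha/\gamma}$ for arbitrarily large $t$. This includes deterministic feedback rules that know the population and observe all logits.*

*Proof.* For (a), suppose that $x\ge(\log t)/S$ and $t$ is large. By Lemma 3.1(b), each stage that starts with $D>\epsilon$ raises $\log q(0)$ by at least $\epsilon/(2\mu(0))$. So $O(\log t)$ stages suffice.

Part (b) follows from Theorem 3.3(b) for small $x$, and from Theorem 3.3(a) for $x$ bounded away from zero.

For (c), take $w$ uniform and $\mu$ uniform on $\mathcal M$. The population evolves deterministically, so a feedback rule produces one fixed sequence $(S_b)$. Apply Theorem 3.4 to that sequence. ∎

## 4 Related work

**Reward-weighted self-training.** Štrupl et al. (2022) and Arnal et al. (2025) prove convergence when each stage is fitted completely. The closest work is Wang et al. (2026), from which we take the algorithm, the family (2) and the estimates (3). Their on-policy lower bound uses conservation of the logit sum, and we also borrow their order-preservation argument. They treat constant schedules, and their speed-up requires $S$ to be chosen from $x$.

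**Softmax policy gradient.** The $O(1/t)$ rate of Mei et al. (2020b) depends on the smallest optimal-action probability along the trajectory. Mei et al. (2020a), Li et al. (2023) and Shang et al. (2026) establish long plateaus. Mei et al. (2020a) and Mei and Osband (2026) shorten them by changing the parameterization or the update, whereas we vary only the refresh times. For stochastic on-policy updates, Lattimore (2026) combines conservation of the logit sum with a lower bound on each logit. That argument bounds the logits with a coefficient linear in $K$, while the coefficient in Theorem 3.2 is logarithmic.

**Schedules and anytime algorithms.** Weissmann et al. (2026) derive geometrically growing target-update periods for Q-learning. Here it is the logarithm of the period that should grow geometrically. Geometric guessing and its factor $4$ are classical in anytime computation (Russell and Zilberstein, 1991) and online bidding (Chrobak et al., 2008). In our problem, a failed guess also moves the target, and the loss appears in the exponent. The proof of Theorem 3.2 adapts the harmonic averaging argument for cup games (Dietz and Sleator, 1987). Fluid limits (Dai, 1995) and the use of Ramsey's theorem to regularize an arbitrary algorithm (Yao, 1981) are also established techniques.

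## 5 Limitations and future work

The results concern exact gradients, tabular policies and deterministic schedules, and we report no experiments. The exponent is asymptotic in $x$ and worst-case in $\mu$. The lower-bound instances have very small, widely separated gaps, and particular reward vectors may allow better exponents.

The lower bound concerns one continuing run. It does not cover restarts from the initial policy, or feedback rules on a single bandit, which can read off $x$. For arbitrary initial policies, the leading constant remains open between $e$ and $4$. Sampling noise and parameters shared across prompts are natural next steps.

## References

- C. Arnal, G. Narozniak, V. Cabannes, Y. Tang, J. Kempe, R. Munos. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. *NeurIPS*, 2025.
- M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
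- J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability*, 1995.
- P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
- T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.
- J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.
- J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020a.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020b.
- S. Russell, S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.
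- S. Shang, H. Strauss, S. Wei, S. Arora, N. Razin. When errors can be beneficial: A categorization of imperfect rewards for policy gradient. arXiv:2604.25872, 2026.
- M. Štrupl, F. Faccio, D. Ashley, R. Srivastava, J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.
- Z. Wang, Y. Chen, Y. Li, B. Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
- S. Weissmann, T. Aach, B. Wille, S. Kassing, L. Döring. The role of target update frequencies in Q-learning. arXiv:2602.03911, 2026.
- A. C. Yao. Should tables be sorted? *Journal of the ACM*, 1981.

## Appendix A. Proofs for Section 3.1

**Proof of Lemma 3.1.** Let $\theta^{(s)}$ be the inner iterates. The map (1) has the fixed point $\theta^*=\theta^{(0)}+\lambda$ and the Jacobian
$$I-\eta J(q)\big(\operatorname{diag}(\pi_\theta)-\pi_\theta\pi_\theta^\top\big).$$
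This matrix is symmetric with unit row sums, and its entries are nonnegative because $\eta J(q)<4$. In particular, (1) is nonexpansive in $\ell_\infty$.

The residual $r_s=\theta^*-\theta^{(s)}$ satisfies $r_0=\lambda$ and $r_{s+1}=P_sr_s$, where $P_s$ is the average Jacobian on the segment $[\theta^{(s)},\theta^*]$. Thus $d=(I-P)\lambda$ with $P=P_{S-1}\cdots P_0$, and all entries of $r_s$ lie in $[\lambda(m),\lambda(0)]$.

At any point $\theta$ of these segments, the entries of $\theta-\theta^{(0)}$ differ by at most $2R$, so $\pi_\theta(a)\le e^{2R}q(a)$. Therefore
$$P_{aa}\ge\prod_s(P_s)_{aa}\ge1-4e^{2R}Sq(a).$$
The sum $\sum_{a\le n}(P\lambda)(a)$ combines the entries of $\lambda$ with weights in $[0,1]$ that total $n+1$. It is therefore at most $\sum_{a\le n}\lambda(a)$. The bound on $|d(a)|$ follows from $d(a)=\sum_jP_{aj}(\lambda(a)-\lambda(j))$. This proves (a).

For (b), the Hellinger bound and (3) give
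$$\hat q(a)\Big(\sqrt{q^+(a)/\hat q(a)}-1\Big)^2\le\mathrm{KL}(\hat q\,\|\,q^+)\le C/S .$$
We have $\hat q(a)\ge e^{-R}q(a)$, and the range of $r_S$ gives $q^+(a)/\hat q(a)\in[e^{-R},e^R]$. The claim follows. ∎

**Proof of Theorem 3.2.** Fix $B\ge1$ and put $t=t_B$. Let $Y_n$ be the largest mean of $\theta_b$ over an $n$-element subset of $\{1,\dots,m\}$, among all $b\le B$. The initial logits are nonpositive, their sum is conserved, and $\theta_b(0)$ is nondecreasing. Hence $Y_m\le0$.

Fix $b\le B$ and such a subset $\mathcal I$ of size $n<m$. Let $b'\le b$ be the last index at which some suboptimal $a\notin\mathcal I$ has $q_{b'}(a)\ge1/t$. If there is none, take $b'=0$. By Lemma 3.1(a), each suboptimal logit outside $\mathcal I$ moves by at most $R+Ct_B/t$ between $b'$ and $b$. So the mean over $\mathcal I$ at $b$ is at most $y+C$, where $y$ is the mean at $b'$.

If there was no such action, then $y\le0$. Otherwise $\theta_{b'}(a)\ge y-\log t$, which gives $Y_{n+1}\ge y-(\log t)/(n+1)$. Thus
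$$Y_n\le\max\{0,Y_{n+1}\}+\frac{\log t}{n+1}+C .$$
Iterating gives $Y_1\le\kappa\log t+C$. Since $\theta_B(0)\ge\log q_0(0)$, we obtain $q_B(0)\ge q_0(0)/(1+me^Ct^\kappa)$. ∎

## Appendix B. Proofs for Section 3.2: upper bound

Both remaining appendices use the notation $L=\log(1/x)$ and
$$\delta_a=\log\frac{\mu(1)}{\mu(a)},\qquad u_a=\theta(1)-\theta(a),\qquad\bar u_n=\frac1n\sum_{a=1}^nu_a,\qquad v_n=u_n-\bar u_{n-1}\quad(n\ge2).$$
Directly from these definitions,
$$v_n=\frac1{n-1}\sum_{a=1}^{n-1}\theta(a)-\theta(n),\qquad\bar u_n=\sum_{j=2}^n\frac{v_j}j,\qquad\theta(1)=\bar u_m+\frac1m\sum_{a=1}^m\theta(a).\tag{4}$$

### B.1 Arbitrary initial policies

Constants may now depend also on $\beta$ and $\epsilon$. Epoch $k$ ends within $C\sigma_k^2e^{\sigma_k}$ steps. Call action $a$ *reached* in a stage of epoch $k$ if, at the start of that stage,
$$q(a)\ge\exp(-\sigma_k+\sqrt{\sigma_k}).$$

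**Lemma B.1.** *There is $k_\epsilon$, independent of $q_0$, such that the following holds for $k\ge k_\epsilon$. If action $0$ is reached in some stage of epoch $k$, then $D\le\epsilon$ at the end of epoch $k+1$. If it is reached in the first stage, then $D\le\epsilon$ at the end of epoch $k$.*

*Proof.* While $D>\epsilon$, Lemma 3.1(b) shows inductively that each further stage raises $\log q(0)$ by at least
$$\epsilon/\mu(0)-Ce^{-\sqrt{\sigma_k}/2}\ge\epsilon/(2\mu(0)).$$
This can last for at most $2\mu(0)\sigma_k/\epsilon<\sigma_k^2$ stages. By (3), $D$ never increases. ∎

**Proof of Theorem 3.3(a).** By Theorem 3.2, at the start of epoch $k$,
$$-\log q(0)\le L+(\kappa/\beta)\sigma_k+O(\log\sigma_k).\tag{5}$$
So action $0$ is reached in the first stage of an epoch with $\sigma_k\le(1+o(1))\beta L/(1-\kappa/\beta)$. Apply Lemma B.1. ∎

### B.2 The sharp exponent

We prove Theorem 3.3(b). Constants may depend also on $w$.

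Let $k=k(x)$ be the last epoch that ends with $D>\epsilon$. It is finite by Section B.1, and it tends to infinity as $x\to0$ by Lemma 3.1(a). Since $\log T_\epsilon\le(\beta+o(1))\sigma_k$, it suffices to show that every finite limit point $\ell$ of $L/\sigma_k$ satisfies
$$\ell\ge\prod_{n=2}^m\Big(1-\frac1{\beta n}\Big).\tag{6}$$
Fix a sequence $x\to0$ along which $L/\sigma_k\to\ell$. By Lemma B.1, action $0$ is not reached in epochs $k_\epsilon,\dots,k-1$, nor in the first stage of epoch $k$. Hence (5) gives $\ell\ge1-\kappa/\beta>0$. We follow the run up to the start of epoch $k$.

**Bounds on the path.** We claim that $\theta_b(0)\le-L+1$ while $t_b\le x^{-1/2}$. If this holds at all earlier stages, then the mean suboptimal logit is at least $-C$ there, so $q(0)\le Cx$. The total increase of $\theta(0)$ is then at most $Cxt_b\le1$, which proves the claim. Lemma 3.1(a) and Theorem 3.2 now give
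$$\theta_b(1)\ge-C,\qquad q_b(1)\ge ct_b^{-\kappa},\qquad\|\theta_b-\theta_0\|_1\le C(1+\log t_b)\qquad(1\le t_b\le x^{-1/2}).\tag{7}$$

At later stages, all logits are at most $C\sigma_k$, by Theorem 3.2 and because action $0$ is not reached. Their sum is $-L+O(1)$, so $\|\theta_b-\theta_0\|_1\le C\sigma_k$. Finally, the prefix sums of the logits are monotone. Hence the $\ell_1$ length of the path $\theta_0,\dots,\theta_b$ is at most $C\|\theta_b-\theta_0\|_1$.

**Action 1 keeps a constant probability.** Take a large epoch $i_0\ge k_\epsilon$, independent of $x$. Since $\kappa<\beta$, (7) gives $\log q(1)\ge1-\sigma_{i_0}+\sqrt{\sigma_{i_0}}$ at its start.

Suppose that action $1$ is reached in a stage of epoch $i\ge i_0$. By Lemma 3.1(b) and $J(q)\le\mu(1)+\mu(0)q(0)$, that stage lowers $\log q(1)$ by at most $Ce^{-\sqrt{\sigma_i}/2}$. For large $i_0$, these bounds total at most $1$ over all stages. By induction, action $1$ stays reached and $q(1)\ge c$.

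Consequently $u_a=-\log q(a)+O(1)$ from epoch $i_0$ on. Moreover, if $a\ge1$ is reached in a stage of epoch $i\ge i_0$, then $u_a$ changes in that stage by
$$\delta_a+O\big(e^{-\sqrt{\sigma_i}/2}\big).\tag{8}$$
These errors have a bounded total.

**The limiting path.** From epoch $i_0$ on, call a stage *busy* if some action with $\delta_a>0$ is reached. Let $N_b$ count the busy stages before $b$. If $i_0$ is large, (8) shows that each busy stage adds at least a positive constant to the path length.

Interpolate $(\theta_b,N_b)/\sigma_k$ linearly, and parametrize it by the $\ell_1$ length $\tau$ of its first component. These paths are uniformly Lipschitz and have bounded length. Along a subsequence, they converge uniformly to a Lipschitz path, still written $(\theta,N)$. By a diagonal argument, we may assume that the end of epoch $k+j$ converges to a parameter $\tau_j$ for every $j\le-1$.

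The limit starts at $\theta=(-\ell,0,\dots,0)$. By (7) and $\ell>0$, we have $\tau_j=O(\beta^j)$. On $[\tau_{j-1},\tau_j]$, write $s=\beta^j$. The following properties hold, with derivatives understood almost everywhere.

- **(F1)** If $a\ge1$ and $u_a<s$, then $\dot u_a=\delta_a\dot N$. This follows from (8).
- **(F2)** If $u_a>s$, then $\dot\theta(a)=0$. Near such a point, each of the $O(\sigma_k^2)$ stages moves $\theta(a)$ by $e^{-\Omega(\sigma_k)}$.
- **(F3)** The prefix sums of $\theta$ are nondecreasing, and the total is constant.
- **(F4)** We have $u_0\ge s$ throughout and $u_0(\tau_j)\ge\beta^{j+1}$, because action $0$ is not reached.
- **(F5)** At some point of the interval, $u_a\ge s$ for all $a$ with $\delta_a>0$. Indeed, the epoch has order $\sigma_k^2$ stages, of which only $O(\sigma_k)$ are busy.

We also use that $\dot u_a=0$ almost everywhere on $\{u_a=s\}$.

First, $\dot\theta(1)\ge0$. Where $u_0>s$, this follows from (F2) and (F3). Where $u_0=s$, we have $\dot\theta(1)=\dot\theta(0)\ge0$. It follows that every $u_a$ is nondecreasing.

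Second, $0=u_1\le\dots\le u_m$. To see this, put $\Psi_a=\sum_{n>a}(u_a-u_n)_+$ for $a\ge1$. Where $u_a\le s$, each positive term has derivative at most $(\delta_a-\delta_n)\dot N\le0$. Where $u_a>s$, (F2) and (F3) give $\dot\Psi_a=\sum_{n>a}\dot\theta(n)\le0$. Since $\Psi_a$ starts at zero, it stays zero.

Thus $\{a\ge1:u_a\ge s\}$ is a suffix of the actions. Each of its logit derivatives equals $0$ or $\dot\theta(1)\ge0$, and their sum is nonpositive by (F3). So they all vanish.

Put $\alpha_n=1-\frac{1}{(n-1)\delta_n}\sum_{a=1}^{n-1}\delta_a\in[0,1]$, with $\alpha_n=0$ if $\delta_n=0$. By (4) and (F1), wherever $u_0>s$,
$$\dot v_n=\alpha_n\dot u_n\mathbf 1\{u_n<s\},\qquad\dot u_0=\sum_{n=2}^m\frac{\dot v_n}n.\tag{9}$$
By monotonicity and (F5), in every epoch,
$$\int_{\tau_{j-1}}^{\tau_j}\alpha_n\dot u_n\mathbf 1\{u_n<s\}\,d\tau=\alpha_n\big(s-u_n(\tau_{j-1})\big)_+ .\tag{10}$$

**Solving the recursion.** Call $j\le-1$ *regular* if $u_0(\tau_{j-1})>\beta^j$. In that case $u_0>s$ on the whole interval, and $\theta(0)$ is constant there. All sufficiently negative $j$ are regular, since $\ell>0$. Let $j_*$ be the first nonregular index, with $j_*=0$ if there is none.

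For $j<j_*$, put $y_n(j)=\beta^{-j}v_n(\tau_j)$ and $\bar y_n=\sum_{i=2}^ny_i/i$. By (9) and (10),
$$y_n(j)=\frac{y_n(j-1)}\beta+\alpha_n\Big(1-\frac{y_n(j-1)+\bar y_{n-1}(j-1)}\beta\Big)_+ .$$
The right side is a $1/\beta$-contraction in $y_n(j-1)$, and the sequences are bounded as $j\to-\infty$. By induction on $n$, each $y_n$ is constant in $j$ and equals the fixed point.

If $\bar y_{n-1}<\beta$, this fixed point satisfies $0\le y_n\le1-\bar y_{n-1}/\beta$. Starting from $\bar y_1=0$, we obtain
$$1-\frac{\bar y_n}\beta\ge\Big(1-\frac{\bar y_{n-1}}\beta\Big)\Big(1-\frac1{\beta n}\Big)>0.\tag{11}$$

By (4), $u_0(\tau_{j_*-1})=\ell+\bar y_m\beta^{j_*-1}$. Suppose that $j_*\le-1$. Then this quantity equals $\beta^{j_*}$. In epoch $j_*$, the derivative $\dot u_0$ is given by (9) where $u_0>s$ and is zero elsewhere. So (10) and the fixed-point equation bound the increase of $u_0$ by $\bar y_m(\beta^{j_*}-\beta^{j_*-1})$. Hence
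$$u_0(\tau_{j_*})\le\ell+\bar y_m\beta^{j_*}<\beta\big(\ell+\bar y_m\beta^{j_*-1}\big)=\beta^{j_*+1},$$
which contradicts (F4).

Therefore $j_*=0$, and (F4) gives $\ell\ge1-\bar y_m/\beta$. Together with (11), this proves (6). ∎

## Appendix C. Proofs for Section 3.2: lower bound

We use rewards of the form
$$\mu(0)=\min\{1,1/\eta\},\qquad\mu(a)=\mu(0)e^{-\delta_m-\delta_a}\quad(a\ge1),\tag{12}$$
where $0=\delta_1<\delta_2$, $\delta_{a+1}\ge2\delta_a$ and $\delta_m\le1/2$. Then $R=2\delta_m\le1$, and the constants in Lemma 3.1 are uniform over this family. **Throughout this appendix, $c$ and $C$ depend only on $K$ and $\eta$.**

### C.1 Monotonicity within a stage

With uniform $w$, the order $u_1\le\dots\le u_m$ holds at every inner step. The argument is that of Wang et al. (2026, Lemma B.3). If $1\le j<a$, $q(j)\ge q(a)$ and $z=\theta(j)-\theta(a)\ge0$, then the next value of $z$ is at least $z-\eta J(q)\tanh(z/2)\ge0$.

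For a stage of length $S$, let $\Delta$ denote the change over the stage. At its start, put
$$f_a=\delta_a\min\{1,Se^{-u_a}\}\quad(a\ge1),\qquad\xi=\min\{\delta_m,Sq(0)\}.$$

**Lemma C.1.** *For $2\le n\le m$ and $1\le j<a\le m$, each of the following inequalities holds up to an additive error $C\xi$:*

*(i) $0\le\Delta v_n\le C\delta_m\min\{1,Se^{-u_n}\}$;*

*(ii) $\Delta(u_a-u_j)\ge cf_a-Cf_j$;*

*(iii) $\Delta u_n\le C\sum_{i=2}^mf_i$, and $\Delta u_n\le Cf_n$ if $Se^{-u_n}\ge\delta_n^{-2}$.*

*Proof.* Compare the stage with the one on the bandit without action $0$, started from the same suboptimal logits. Since $\pi(0)\le Cq(0)$, each true step equals a reduced step plus an error $O(q(0))$. By nonexpansiveness, the results differ by at most $CSq(0)$. They also differ by at most $C\delta_m$, by Lemma 3.1(a).

It therefore suffices to prove (i)–(iii) exactly for the reduced bandit, to which Lemma 3.1 also applies. There $e^{-u_a}/m\le q(a)\le e^{-u_a}$.

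*The normalizer is monotone.* Let $d_s$ be the logit change after $s$ steps, so that $d=d_S$. Put
$$\zeta_s=\frac{J(q)}{\sum_aq(a)e^{d_s(a)}},\qquad\rho_s(a)=\frac{\zeta_se^{d_s(a)}}{\mu(a)},\qquad\omega_a=\eta q(a)\mu(a)\le1 .$$
The next logit increment is $g_s(a)=\omega_a(1-\rho_s(a))$, and
$$\rho_{s+1}(a)=\frac{\zeta_{s+1}}{\zeta_s}\,\rho_s(a)\,e^{\omega_a(1-\rho_s(a))}.\tag{13}$$
We claim that $\rho_s(j)\le\max\{1,\rho_s(a)\}$ for all $j<a$. This holds at $s=0$. If it holds at $s$, the negative entries of $g_s$ form a suffix. Since $g_s$ sums to zero and the policy $\pi_s$ is nonincreasing in $a$, we have $\langle\pi_s,g_s\rangle\ge0$. Jensen's inequality gives
$$\zeta_s/\zeta_{s+1}=\sum_a\pi_s(a)e^{g_s(a)}\ge1 .$$
If $\rho_s(j)\le1$, then (13) gives $\rho_{s+1}(j)\le1$. Otherwise $1<\rho_s(j)\le\rho_s(a)$. We have $\omega_j\ge\omega_a$, and $y\mapsto ye^{-\omega_ay}$ increases up to $y=\rho_s(a)$ because $\omega_a\rho_s(a)=\eta J(q)\pi_s(a)\le1$. So $\rho_{s+1}(j)\le\rho_{s+1}(a)$. This proves the claim, and shows that $\zeta_s$ is nonincreasing.

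*A comparison sequence.* Fix $j$, $0<p\le q(j)$ and $0<\nu\le\mu(j)$. Define
$$z_0=0,\qquad z_{s+1}=z_s+\eta p(\nu-\zeta_se^{z_s}).$$
The ratio $\zeta_se^{z_s}/\nu$ obeys (13) with $\omega=\eta p\nu\le1$. It decreases while it exceeds $1$, and it stays at most $1$ afterwards. Thus $\zeta_se^{z_s}\le\mu(1)$ always, and $z_s>0$ implies $\zeta_se^{z_s}\le\nu$.

With $\chi=q(j)/p\ge1$, we claim that
$$d_s(j)\ge\min\{z_s,\chi z_s\}.\tag{14}$$
The update $\Phi(y)=y+\eta q(j)(\mu(j)-\zeta_se^y)$ of $d_s(j)$ is nondecreasing for $y\le d_s(j)$. If $z_s\le0$, then $\Phi(\chi z_s)\ge\chi z_{s+1}$. If $z_s>0$, then $\Phi(z_s)\ge z_{s+1}$. Induction proves (14).

*Proof of (i).* If $d(n)>0$, then (14) with $(p,\nu)=(q(n),\mu(n))$ gives $d(j)\ge d(n)$ for all $j<n$. If $d(n)\le0$, we use $\sum_{j<n}d(j)\ge0$. In both cases (4) gives $\Delta v_n\ge0$. The upper bound follows from Lemma 3.1(a) and
$$\Delta v_n=-d(n)-\frac1{n-1}\sum_{a\ge n}d(a).$$

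*Proof of (ii).* Take $(p,\nu)=(q(a),\mu(j))$ and put $y_s=z_s-d_s(a)$. Since $\eta\zeta_se^{z_s}\le1$, induction gives $y_s\ge0$ and
$$y_{s+1}\ge(1-q(a))y_s+\eta q(a)\big(\mu(j)-\mu(a)\big).$$
As $\delta_a-\delta_j\ge\delta_a/2$, this yields $y_S\ge cf_a$. By (14) and Lemma 3.1(a),
$$d(j)-z_S\ge\min\{0,d(j)\}\ge-\delta_j(1-P_{jj})\ge-Cf_j .$$
Adding the two bounds proves (ii).

*Proof of (iii).* We have $d(a)=\sum_iP_{ai}(\delta_i-\delta_a)$. Double stochasticity bounds the absolute value of each term by $Cf_{\max\{a,i\}}$, which gives the first claim. Under the condition of the second claim, $f_n=\delta_n$, and Lemma 3.1(b) gives $\Delta u_n\le\delta_n+C\delta_n$. ∎

### C.2 Extracting epochs from an arbitrary schedule

Fix a large integer $G$ and put $\Lambda=G^4$. Let $h$ be sufficiently large in terms of $G,K,\eta$. Define
$$A_b(u)=\sum_{b'<b}\min\{1,S_{b'}e^{-u}\},\qquad F(r,p)=\min\{b:A_b(rh)\ge\Lambda^ph\}.$$
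The function $F$ is finite and nondecreasing in both arguments, and $A_{F(r,p)}(rh)\le2\Lambda^ph$.

Colour each pair $p<p'$ in $\{1,\dots,Q\}$ by the set
$$\{r\in\{1,\dots,G-1\}:F(r+1,p)\le F(r,p')\}.$$
There are $2^{G-1}$ colours. By the finite Ramsey theorem, some $Q=Q(G,K)$ guarantees indices $p_0<\dots<p_{m(G+1)}$ all of whose pairs have the same colour. Call the levels $r$ in that colour *linked*.

List $0$, the unlinked levels and $G$ as $0=\sigma_0<\sigma_1<\dots<\sigma_E=G$. These replace the staircase levels of Appendix B. Chaining through the linked levels between $\sigma_{i-1}$ and $\sigma_i$ gives
$$F(\sigma_i,p_l)\le F(\sigma_{i-1}+1,p_{l+G}).\tag{15}$$

Choose the gaps in (12) as
$$\delta_n=G^2\Lambda^{-p_{l_n}},\qquad l_n=(m-n+1)(G+1),\qquad2\le n\le m .$$
They satisfy the conditions stated after (12). The resulting $\mu$ lies in a finite set $\mathcal M$ that depends only on $G,K,\eta$. We may thus assume $e^{-h}\le\delta_2^3$.

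Set $b_{-1}=0$ and $b_i=F(\sigma_{i+1},p_0)$ for $0\le i<E$. *Epoch $i$* consists of the stages $b_{i-1}\le b<b_i$. From $t_b\ge e^uA_b(u)$ and (15),
$$t_{b_i}\ge e^{\sigma_{i+1}h},\qquad\sum_{i=0}^{E-1}\delta_mA_{b_i}\big((\sigma_i+1)h\big)\le2G\delta_m\Lambda^{p_G}h\le h.\tag{16}$$

For $1\le i<E$ and $2\le n\le m$, put $b_{i,n}=F(\sigma_i,p_{l_n})$. Since $\sigma_i$ is unlinked, $b_{i-1}\le b_{i,n}\le b_i$. By the definition of $F$ and (15),
$$\delta_nA_{b_{i,n}}(\sigma_ih)\ge G^2h,\qquad\delta_{n-1}A_{b_{i,n}}\big((\sigma_{i-1}+1)h\big)\le h.\tag{17}$$
These inequalities say that action $n$ has time to fall to the new level before any better action has moved much.

### C.3 Tracking the logits

For $2\le n\le m+1$, define $V_n(-1)=0$ and
$$V_n(k)=\max_{0\le i\le k}\Big\{\sigma_i-\sum_{j=2}^{n-1}\frac{V_j(i-1)}j\Big\}.\tag{18}$$

**Lemma C.2.** *There is $C_1=C_1(K,\eta)$ such that the following holds for all large $G$, with $h$ as above. If $0\le k<E$ and $L\ge(V_{m+1}(k)+C_1)h$, then $q_b(0)\le e^{-2h}$ for all $b\le b_k$.*

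*Proof.* We prove by induction on $B\le b_k$ that
$$q_B(0)\le e^{-(\sigma_i+2)h},\tag{19}$$
where $i$ is the epoch of $B$, with the convention $i=k$ for $B=b_k$. Assume (19) at all earlier indices. Everything below concerns the run up to $B$.

Since $e^{-h}\le\delta_m$, (16) gives $\sum_{b<B}\xi_b\le h$. We may therefore sum Lemma C.1 over any set of stages, with total error $Ch$. In particular, by (i) and (4), none of $v_n,\bar u_n,u_n$ decreases by more than $Ch$ over any interval. We call this *near-monotonicity*.

*Step 1: action $n$ reaches the new level.* Suppose that $i\ge1$ and $b_i\le B$. If $u_n<\sigma_ih$ at every index up to $b_{i,n}$, then (ii) with $j=1$ and (17) give
$$u_n(b_{i,n})\ge(cG^2-C)h>Gh,$$
a contradiction. Near-monotonicity now yields
$$u_n(b)\ge\sigma_ih-Ch\qquad(b_{i,n}\le b\le B).\tag{20}$$

*Step 2: the better actions wait.* Keep the same $i,n$ and fix $2\le j<n$. All sums in this step are over stages in $[b_{i-1},b_{i,n})$.

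We first show that $\sum f_j\le Ch$. The stages with $u_j\ge(\sigma_{i-1}+1)h$ contribute at most $h$, by (17). Let $b'$ be the last of the other stages, if there is one. We have $u_j(b_{i-1})\ge\sigma_{i-1}h-Ch$, by (20) when $i\ge2$ and trivially when $i=1$. So $u_j(b')-u_j(b_{i-1})\le Ch$. By (ii), the stages up to $b'$ contribute at most $Ch$.

Call a stage *short* if $Se^{-u_j}<\delta_j^{-2}$. We next show that $\sum_{\rm short}f_a\le Ch$ for each $a>j$. Let $b''$ be the last stage with $u_a-u_j\le h$, if there is one. This difference starts nonnegative, so (ii) bounds the sum of $f_a$ up to $b''$ by $C(h+\sum f_j)\le Ch$. Every remaining short stage has $u_a-u_j>h$, and hence
$$f_a\le e^{-h}Se^{-u_j}\le e^{-h}\delta_j^{-3}f_j\le f_j .$$

For $2\le a\le j$, we already know that $\sum f_a\le Ch$. Apply the first bound in (iii) to the short stages and the second to the rest. This gives $u_j(b_{i,n})\le u_j(b_{i-1})+Ch$. Together with (20),
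$$v_n(b_{i,n})\ge\sigma_ih-\bar u_{n-1}(b_{i-1})-Ch.\tag{21}$$

*Step 3: action $n$ does not fall further.* Suppose that $i\ge0$ and $b_i\le B$. Let $b<b_i$ be the last stage with $u_n(b)\le(\sigma_{i'}+1)h$, where $i'$ is the epoch of $b$. Stage $0$ qualifies, so $b$ exists. By (i) and (16), the stages from $b$ to $b_i-1$ raise $v_n$ by at most $Ch$. Near-monotonicity of $\bar u_{n-1}$ gives
$$v_n(b_i)\le u_n(b)-\bar u_{n-1}(b)+Ch\le\sigma_{i'}h-\bar u_{n-1}(b_{i'-1})+Ch .$$
Combining this with (21), near-monotonicity and $v_n\ge0$, we obtain
$$\Big|v_n(b_i)-\max_{0\le i'\le i}\big\{\sigma_{i'}h-\bar u_{n-1}(b_{i'-1})\big\}\Big|\le Ch .$$
By (4), (18) and induction on $n$,
$$|v_n(b_i)-hV_n(i)|\le Ch\qquad\text{whenever }b_i\le B.\tag{22}$$
This is trivial for $i=-1$. The induction has only $m-1$ steps, so $C$ does not depend on $i$ or $G$.

*Step 4: the optimal action stays out of reach.* Let $i$ be as in (19). By Lemma 3.1(a), $\theta(0)$ has risen by at most $C\sum_{b<B}\xi_b\le Ch$. So the mean suboptimal logit is at least $-Ch$. By (4), near-monotonicity and (22),
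$$-\log q_B(0)\ge\theta_B(1)-\theta_B(0)\ge L+h\sum_{j=2}^m\frac{V_j(i-1)}j-Ch\ge(\sigma_i+C_1-C)h .$$
The last inequality uses (18) with $n=m+1$. Taking $C_1=C+2$ proves (19). ∎

### C.4 No sequence of levels beats $\gamma_K$

**Lemma C.3.** *Fix $0<\gamma<\gamma_K$ and $C_1>0$. If $G$ is large enough, then every sequence $0=\sigma_0<\dots<\sigma_E=G$ has an index $k<E$ with*
$$\sigma_{k+1}>\gamma\big(V_{m+1}(k)+C_1\big).$$

*Proof.* Suppose not. Let $k_0=0$, and let $k_1<\dots<k_I$ be the indices in $\{1,\dots,E-1\}$ at which $V_{m+1}$ strictly increases. Put $z_i=V_{m+1}(k_i)$, with $z_i=0$ for $i\le0$. Our supposition gives $z_I\ge G/\gamma-C_1$. We show that $z_I$ is bounded independently of $G$.

For $i\ge1$, the maximum defining $V_{m+1}(k_i)$ is attained at $k_i$. Hence, for $2\le n\le m$,
$$V_n(k_i)\ge z_i+\sum_{j=n}^m\frac{V_j(k_i-1)}j\ge z_i+\sum_{j=n}^m\frac{V_j(k_{i-1})}j .$$
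Thus $V_n(k_i)\ge W_n(i)$, where $W$ solves the corresponding equalities with $W_n(0)=0$. These equalities read
$$W_{m+1}(i)=z_i,\qquad W_n(i)=W_{n+1}(i)+W_n(i-1)/n .$$
So $W_2(i)=\sum_{j\ge0}\varphi_jz_{i-j}$, where
$$\sum_{j\ge0}\varphi_jy^j=\prod_{n=2}^m(1-y/n)^{-1}.$$
The $\varphi_j$ are positive and summable, $\varphi_0=1$, and $\Gamma(\rho)=\sum_j\varphi_j\rho^{1-j}$ for $\rho\ge1$. Since $V_2(k_{i+1})=\sigma_{k_{i+1}}\le\gamma(z_i+C_1)$,
$$\sum_{j\ge0}\varphi_jz_{i+1-j}\le\gamma(z_i+C_1)\qquad(0\le i<I).\tag{23}$$

Put $\varepsilon'=(\gamma_K-\gamma)/3$, and choose $M\ge1$ with $\sum_{j>M}\varphi_j\le\varepsilon'$. Consider the indices $i<I$ with $z_i\ge\gamma C_1/\varepsilon'$. They form a final interval, on which (23) gives $z_{i+1}/z_i\le\gamma+\varepsilon'$.

Suppose that the $M$ ratios preceding such an index are all at most $\rho$, where $\rho\ge1$. Then (23) improves this bound to
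$$\frac{z_{i+1}}{z_i}\le\gamma+\varepsilon'-\sum_{j=1}^M\varphi_j\rho^{1-j}\le\gamma+2\varepsilon'+\rho-\Gamma(\rho)\le\rho-\varepsilon' .$$
So the upper bound on the ratios drops by $\varepsilon'$ every $M$ indices. All ratios exceed $1$, and hence the length of the interval is bounded independently of $G$. Since $z_{i+1}\le\gamma(z_i+C_1)$, so is $z_I$. This is a contradiction for large $G$. ∎

**Proof of Theorem 3.4.** Take $C_1$ from Lemma C.2, and then $G$ large enough for Lemmas C.2 and C.3. This fixes $\mathcal M$.

Given a schedule and a large $h$, Section C.2 produces levels $\sigma_i$ and a reward vector $\mu\in\mathcal M$. Take $k$ from Lemma C.3 and put $t=e^{\sigma_{k+1}h}\ge e^h$. If $x\le t^{-1/\gamma}$, then $L\ge(V_{m+1}(k)+C_1)h$. By Lemma C.2, $q_b(0)<1/2$ and hence $D(q_b)>\epsilon$ for all $b\le b_k$. By (16), $T_\epsilon>t_{b_k}\ge t$.

Since $\mathcal M$ is finite, some $\mu$ occurs for arbitrarily large $h$. ∎

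**Polynomial schedules.** Let $S_b=\lceil(b+1)^\nu\rceil$ with $\nu\ge0$, so that $S_b=O(t_b^{\nu/(\nu+1)})$. For fixed $r,p$ and $h\to\infty$, we then have $t_{F(r,p)}=(1+o(1))\Lambda^phe^{rh}$. So no level is linked when $h$ is large, and $\sigma_i=i$. Induction on $n$ in (18) gives $V_n(k)=k/(n-1)+O(1)$. For every $\gamma<m$ and large $G$, the conclusion of Lemma C.3 therefore holds with $k=G-1$. The proof above then gives a worst-case exponent of at least $m=K-1$, as claimed in Remark 3.5.
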